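\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\smin}{s_{\min}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\cT}{{\cal T}}

\begin{document}

\begin{center}
{\large \bf Sparse maximum likelihood estimates as independent posterior\\[0.1in] draws in linear regression with many Gaussian variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent {\bf Abstract:} The maximum likelihood set of a linear regression consists of the best fitting model of each size. We study it when a fixed, non-degenerate data set of $n$ observations is accompanied by $N$ Gaussian noise variables with a polynomially conditioned covariance. Here $N$ lies between a large power of $n$ and $e^n$, the model sizes lie between $k$ and $n/8$, where $k$ is at least a large multiple of $n\log n/\log N$, and a model uses at most $k/2$ of the fixed variables. We show that with high probability no noise variable is used at two sizes, and that any $o(n)$ of the sparse maximum likelihood estimates behave as independent draws from explicit Bayesian posteriors. We apply this to sparse normal linear models with well-conditioned Gaussian designs of such dimensions. If the signal exceeds the minimax threshold for selection by a fixed factor, two consecutive overfitted models of maximum likelihood of suitable size intersect exactly in the true model with probability tending to one. Consistent selection therefore needs no penalty, test level or variance estimate. When the sizes are also $o(n)$, the range of $r$ consecutive estimates of an active coefficient covers it with limiting probability $(r-1)/(r+1)$.

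\section{Introduction}

The criteria of Akaike (1973) and Schwarz (1978), and their high-dimensional versions (Foster and George, 1994; Chen and Chen, 2008), all choose from the same short list of regression models. The list holds one model $M_j^*$ of each size $j$, the one with the highest likelihood. Tsao (2024) called it the maximum likelihood set and sought a selection criterion resting on maximum likelihood alone. For a fixed number $p$ of variables, of which $p^*$ are active, he showed that $M_j^*$ asymptotically contains every active variable when $j\ge p^*$, and he selected the smallest member accepted by a likelihood ratio test. That test is undefined for $p>n$. For this case he proposed to keep only the variables that appear in the set. He also suggested that its large members can be used for inference. Both proposals depend on the joint distribution of the overfitted members of the set, which is the subject of this paper.

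Earlier high-dimensional work mostly asks whether a member of the set is correct. Wainwright (2009), Guo, Zhu and Fan (2020), Roy, Tewari and Zhu (2022) and Gao and Aragam (2025) give conditions for $M^*_{p^*}$ to be the true model. Zhu and Wu (2021) treat $j<p^*$. Xiong (2012) shows that larger members retain the active variables, under conditions that imply $j\log p=o(n)$. Fan, Shao and Zhou (2018) approximate the joint law of the best fits to pure noise for sizes with $j^2\log p=o(n^{1/7})$. For uncorrelated variables these fits behave as partial sums of a single ordered $\chi^2$ sample, so they are strongly dependent. When $j\log p$ is of order $n$, the leading order of the best fit has been studied in data compression; see Jeong and Kim (2009), Venkataramanan and Tatikonda (2017), and the replica calculation of Nakanishi-Ohno et al.\ (2016). These results do not give the joint law of the selected variables and their estimated coefficients.

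We obtain this law for linear regression with Gaussian noise variables, when their number $p$ is between a large power of $n$ and $e^n$ and the sizes are between a large multiple of $n\log n/\log p$ and $n/8$. In this range the maximum likelihood set acts as a sampler. Conditionally on the response and the remaining variables, which must be non-degenerate and may fill at most half of the smallest model, each member is close to a draw from a Bayesian posterior. Different sizes give nearly independent draws and share no noise variable. Two consequences follow for a sparse normal linear model with a well-conditioned Gaussian design and a signal above the minimax threshold for selection. For suitable $k$, the intersection $M_k^*\cap M^*_{k+1}$ is a consistent selection. If also $k=o(n)$, the true value of an active coefficient is asymptotically exchangeable with its estimates at consecutive sizes.

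Section 2 lists the assumptions. Section 3 derives the law of the maximum likelihood set and the two consequences. Section 4 discusses their scope, and Section 5 proves the lemmas.

\section{Model assumptions}

A model $M$ is a set of columns of the design, and $R(M)$ is the residual sum of squares of the response $\mathbf y\in\mathbb R^n$ on those columns. Under the normal likelihood, the model of maximum likelihood $M_j^*$ minimizes $R$ among the candidates of size $j$. Its least squares coefficients form the $j$th sparse maximum likelihood estimate. We write $\smin$ for the smallest singular value of a matrix and $\|\cdot\|$ for the Euclidean or operator norm.

Our main theorem concerns a design $(\mathbf X,\mathbf Z)$ in which $\mathbf X$ and $\mathbf y$ are non-random. The candidates are the models $M=T\cup F$, where $T$ belongs to a given non-empty family $\cT$ of sets of columns of $\mathbf X$, and $F$ is any set of columns of $\mathbf Z$. Fix $a\ge1$.
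\begin{itemize}
\item[(A1)] $\mathbf Z$ is $n\times N$ with $\log N\le n$. Its rows are independent $N(\mathbf 0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[n^{-a},n^a]$.
\item[(A2)] The integer $k$ satisfies $C_0\,n\log n/\log N\le k\le n/8$, where $C_0=C_0(a)$ is a sufficiently large constant.
\item[(A3)] $\cT$ has at most $n^{an}$ members, each of size at most $k/2$. For all $T,T'\in\cT$, the matrix $(\mathbf X_{T\cup T'},\mathbf y)$, with columns scaled to unit length, has $\smin\ge n^{-a}$.
\end{itemize}
Note that (A2) forces $N\ge n^{8C_0}$. No model is assumed for $\mathbf y$, and there is no lower bound on the signal. For example, $\mathbf X$ may hold at most $k/2$ active variables and $\mathbf Z$ the inactive ones, with $\mathbf Z$ independent of $(\mathbf X,\mathbf y)$. Conditioning on $(\mathbf X,\mathbf y)$ and letting $\cT$ contain all subsets then gives the unrestricted maximum likelihood set. Alternatively, $(\mathbf X,\mathbf y)$ may be any data set satisfying (A3), possibly with more columns than rows, to which $\mathbf Z$ is added artificially.

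In the applications, active and inactive variables may be correlated. There we consider all subsets of the $p$ variables in
\begin{equation}
\mathbf y=\mathbf X\bm\beta+\bm\varepsilon,\qquad \bm\varepsilon\sim N(\mathbf 0,\sigma^2\mathbf I)\ \mbox{ independent of }\mathbf X. \label{lin}
\end{equation}
Let $S$ be the set of active variables and $p^*=|S|$. With $\bm x$ denoting a row of $\mathbf X$, put
\[
\Delta(M)=\mathrm{Var}(\bm x^T\bm\beta\mid \bm x_M)/\sigma^2,\qquad J(M)=\frac n2\log\{1+\Delta(M)\}.
\]
Fix $\kappa\ge1$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(B1)] The rows of $\mathbf X$ are independent centered normal vectors whose common covariance has eigenvalues in $[1/\kappa,\kappa]$, and $\log p\le n$.
\item[(B2)] $p^*\le k/2$ and $2C_0(1)\,n\log n/\log p\le k\le c_0n-1$, where $c_0=c_0(\delta,\kappa)\le1/8$ is a sufficiently small positive constant.
\item[(B3)] $J(M)\ge(1+\delta)(p^*-|M|)\log p$ whenever $|M|<p^*$.
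\end{itemize}
Under (B1), $J(M)$ is the Kullback--Leibler divergence from the true law to the closest normal linear model on $M$. Thus (B3) asks that each variable saved cost slightly more than $\log p$. For independent standard variables with $p^*\log p=o(n)$, it holds for large $n$ if $\min_{i\in S}\beta_i^2\ge(2+3\delta)\sigma^2\log p/n$. If $\log p/\log n\to\infty$, the choice
\begin{equation}
k=\big\lceil n(\log n/\log p)^{1/2}\big\rceil \label{kchoice}
\end{equation}
meets both bounds on $k$ in (B2) for large $n$, whatever $\delta$ and $\kappa$ are.

\section{Main results}

Throughout, $n$ is large. A factor $n^{O(1)}$ has an exponent bounded in terms of $a$ alone, and $C_0$ is chosen after all such exponents. For a candidate $M=T\cup F$ of size $j\in[k,n/8]$ we write
\[
m=|F|\ge k/2,\qquad d=n-j,\qquad v=R(M)/R(T).
\]
Let $\mathbf X_T\bm b+\mathbf Z_F\bm u$ be its least squares fit, and let $\tau^2=\bm u^T\Sigma_{FF}\bm u$ be the population variance of the noise part of that fit. We record the fit as $\zeta(M)=(T,F,\bm b,\tau)$. The least squares coefficient vector of $\mathbf y$ on $\mathbf X_T$ alone is $\bm b_T$.

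\subsection{The law of the maximum likelihood set}

Define
\[
h(d,m)=\frac{\Gamma((d+m)/2)}{\Gamma(d/2+1)\Gamma(m/2)},\qquad \omega_j(t)=\binom N{j-t}h(n-j,j-t).
\]
Consider the regression $\mathbf y\sim N(\mathbf X_T\bm b,\tau^2\mathbf I)$, which does not involve $\mathbf Z$, with the improper prior
\[
\omega_j(|T|)\,\det\{\mathbf X_T^T\mathbf X_T/(2\pi\tau^2)\}^{1/2}\,\tau^{j-1}\,d\bm b\,d\tau,\qquad T\in\cT.
\]
This is the product of a prior on the model size, the Jeffreys prior for $\bm b$ given $\tau$, and a power of $\tau$. Integrating out $\bm b$ and then $\tau$ gives the posterior
\begin{equation}
\pi_j(T)=\frac{\omega_j(|T|)R(T)^{-d/2}}{W_j},\quad \frac{R(T)}{\tau^2}\,\Big|\,T\sim\chi^2_d,\quad \bm b\mid T,\tau\sim N\big(\bm b_T,\tau^2(\mathbf X_T^T\mathbf X_T)^{-1}\big), \label{post}
\end{equation}
where $W_j$ normalizes $\pi_j$. Let $\Pi_j$ be the law of $(T,F,\bm b,\tau)$ obtained by drawing $(T,\bm b,\tau)$ from (\ref{post}) and then drawing $F$ uniformly among the sets of $j-|T|$ columns of $\mathbf Z$. Under $\Pi_j$, model $M$ has probability $Q_j(M)=\pi_j(T)/\binom Nm$. We will show that $\zeta(M_j^*)$ has nearly the law $\Pi_j$. We begin with a single fixed model.

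\begin{lemma}\label{lem1}
For a fixed candidate $M$, $v\sim\Beta(d/2,m/2)$. Given $v$, we have $(1-v)R(T)/\tau^2\sim\chi^2_{d+1}$. Given $v$ and $\tau$, we have $\bm b\sim N(\bm b_T,\tau^2(\mathbf X_T^T\mathbf X_T)^{-1})$.
\end{lemma}

The model $M_j^*$ minimizes the score
\[
E(M)=W_jR(M)^{d/2}=h(d,m)v^{d/2}/Q_j(M)
\]
among candidates of size $j$. By Lemma \ref{lem1}, the density of $E(M)$ at the point corresponding to $v$ is
\begin{equation}
Q_j(M)(1-v)^{m/2-1}. \label{dens}
\end{equation}
Call $M$ \emph{low} if $E(M)\le n$. A low model has $v^{d/2}\le n/\omega_j(|T|)\le n(n/N)^m\le N^{-0.9m}$, and so
\begin{equation}
\sqrt v\le N^{-0.9m/n}\le n^{-0.45C_0}. \label{small}
\end{equation}
Hence (\ref{dens}) is almost equal to $Q_j(M)$ on $[0,n]$. If the scores were independent, the smallest would belong to $M$ with probability close to $Q_j(M)$. They are dependent, because models share columns and the columns are correlated. To control the dependence we discard some atypical models.

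By equivariance, we may assume that $\mathbf y$ and the columns of $\mathbf X$ have unit length. Let $C_1=C_1(a)$ be a large constant. Two Gaussian columns are \emph{adjacent} if the covariance of their entries exceeds $n^{-C_1}$ in absolute value; in particular, a column is adjacent to itself. A low model $M=T\cup F$ is \emph{good} if
\begin{itemize}
\item[(R1)] no two distinct columns in $F$ are adjacent;
\item[(R2)] $\|\mathbf Z_F\|\le n^{a+1}$, and $\smin(\mathbf X_{T\cup T'},\mathbf Z_F)\ge n^{-C_1}$ for every $T'\in\cT$;
\item[(R3)] every entry of $\bm b$ and $\bm u$ has absolute value at least $n^{-C_1}$;
\item[(R4)] $R(T)/R(T\cup I)\le n^{200|I|/m}$ for every $I\subset F$ with $|I|\le m/2$.
\end{itemize}

\begin{lemma}\label{lem2}
Under (A1)--(A3), condition (R1) fails for a fraction $O(n^{-20})$ of the sets $F$ of size $m$. For a fixed $M$, given any value of $v$ that makes it low, (R2)--(R4) hold with probability $1-O(n^{-20})$.
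\end{lemma}

Write $\mathbf Z=\mathbf Z^0+\mathbf Z^1$, where the summands are independent Gaussian matrices and $\mathbf Z^1$ has independent $N(0,n^{-a}/2)$ entries. Given $\mathbf Z^0$, the columns of $\mathbf Z$ are independent. The \emph{twin} of $\mathbf Z$ is obtained by replacing $\mathbf Z^1$ with an independent copy. The joint covariance of $\mathbf Z$ and its twin has eigenvalues in $[n^{-a}/2,2n^a]$, and each column is adjacent to its twin. Two models are \emph{linked} if a Gaussian column of one is adjacent to a Gaussian column of the other. The next lemma is the main step. It covers models of different sizes and with different parts in $\mathbf X$.

\begin{lemma}\label{lem3}
Assume (A1)--(A3), and let $\mathbf Z'$ be either $\mathbf Z$ or its twin. Let $M$ and $M'$ be candidates in $(\mathbf X,\mathbf Z)$ and $(\mathbf X,\mathbf Z')$, respectively, with sizes in $[k,n/8]$.

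(i) The sum of $P(M\mbox{ and }M'\mbox{ are good})$ over all linked pairs that are distinct as sets of columns is $O(n^{-20})$.

(ii) If $M$ and $M'$ are not linked, then on the event that both are good, the joint density of their Gaussian columns is $1+O(n^{-20})$ times the product of the two marginal densities.
\end{lemma}

Give each good model the mark $(E(M),\zeta(M))$, and let $\mu_j(B)$ be the expected number of good models of size $j$ with mark in $B$. Let $\Pi_j'$ be $\Pi_j$ with $\chi^2_{d+1}$ in place of $\chi^2_d$, and let $\nu_j$ be the product of Lebesgue measure on $[0,n]$ and $\Pi'_j$. Rescaling a $\chi^2_{d+1}$ variable by $1-v$ changes its law by $O(nv)$ in total variation. So Lemmas \ref{lem1} and \ref{lem2}, together with (\ref{dens}) and (\ref{small}), give
\begin{equation}
\sup_B|\mu_j(B)-\nu_j(B)|=O(n^{-19}). \label{mean}
\end{equation}
They also show that, with probability $1-O(n^{-18})$, all low models of all sizes in $[k,n/8]$ are good.

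Let $\Lambda_j(B)$ be the conditional expectation of the same count given $\mathbf Z^0$. Its second moment is the expected product of the counts for $\mathbf Z$ and for its twin. By Lemma \ref{lem3}, this is at most $\{1+O(n^{-20})\}\mu_j(B)^2+O(n^{-20})$. Since $\mu_j(B)\le n$, we obtain, uniformly over non-random $B$,
\begin{equation}
\mathbb E|\Lambda_j(B)-\nu_j(B)|=O(n^{-9}). \label{conc}
\end{equation}

We now use Theorem 2 of Arratia, Goldstein and Gordon (1989). Suppose each indicator $I_\alpha$ in a finite family is independent of the collection of indicators outside a neighbourhood of $\alpha$. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ sums $\mathbb EI_\alpha\,\mathbb EI_{\alpha'}$ over neighbouring pairs, including $\alpha=\alpha'$, and $b_2$ sums $\mathbb E(I_\alpha I_{\alpha'})$ over distinct neighbouring pairs.

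For each size $j$, fix a measurable set $B_j$ of values of $\zeta$. Divide $[0,n]$ into intervals of length $n^{-4}$. Classify marks by interval and by whether $\zeta\in B_j$, which gives $2n^5$ cells for each size. Conditionally on $\mathbf Z^0$, apply the theorem to the indicators that a given model is good with its mark in a given cell, two indicators being neighbours when their sets $F$ intersect. Lemma \ref{lem3}(i) bounds $\mathbb Eb_1$ when applied to the twin, and $\mathbb Eb_2$ when applied to $\mathbf Z'=\mathbf Z$. Two Poisson laws differ in total variation by at most the difference of their means. Hence, by (\ref{conc}), the cell counts for all sizes are jointly within $O(n^{-3})$ of the cell counts of independent Poisson processes with intensities $\nu_j$.

In the $j$th Poisson process, with probability $1-O(n^{-4})$ there is a first occupied interval and it holds just one point. The $\zeta$-component of the lowest point has law $\Pi_j'$. In the regression, if all low models are good and the first occupied interval holds one model, that model is $M_j^*$. Therefore all the $M^*_j$ are good with probability $1-O(n^{-3})$, and
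\[
P\{\zeta(M_j^*)\in B_j\mbox{ for all }j\}=\prod_j\Pi_j'(B_j)+O(n^{-3}).
\]
By Lemma \ref{lem3}(i), with probability $1-O(n^{-20})$ no two good models share a column of $\mathbf Z$. If $\Sigma$ is diagonal, we need not condition on $\mathbf Z^0$. Then (\ref{mean}) replaces (\ref{conc}) and allows arbitrary finite partitions of the values of $\zeta$, so the approximation holds in total variation.

Finally, the Kullback--Leibler divergence of $\chi^2_{d+1}$ from $\chi^2_d$ is at most $\psi'(d/2)/8\le1/(2d)$, where $\psi'$ is the trigamma function. By Pinsker's inequality, replacing $r$ of the laws $\Pi'_j$ by $\Pi_j$ costs at most $\sqrt{r/(3n)}$. We have proved our main result.

\begin{thm}\label{thm1}
Assume (A1)--(A3) and $n\ge n_0(a)$.

(i) With probability at least $1-1/n$, the models $M_j^*$, $k\le j\le n/8$, are all low and no column of $\mathbf Z$ belongs to two of them.

(ii) For any set ${\cal J}$ of $r$ sizes in $[k,n/8]$ and any measurable sets $B_j$,
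\[
\Big|P\{\zeta(M_j^*)\in B_j\mbox{ for all }j\in{\cal J}\}-\prod_{j\in{\cal J}}\Pi_j(B_j)\Big|\le\sqrt{r/n}.
\]
If $\Sigma$ is diagonal, the same bound holds for the total variation distance between the joint law of the $\zeta(M_j^*)$, $j\in{\cal J}$, and the product of the $\Pi_j$.
\end{thm}

In particular, the probability that $M_j^*$ contains a given column of $\mathbf X$ is within $n^{-1/2}$ of its posterior inclusion probability, however weak its effect is. The law $\Pi_j$ does not depend on $\Sigma$.

\subsection{Intersection criterion}

Theorem \ref{thm1}(i) suggests keeping the variables that survive a change of size. In model (\ref{lin}), define
\[
\hat M=M_k^*\cap M_{k+1}^* .
\]
To analyze $\hat M$, write $\mathbf X_{S^c}=\mathbf X_S\Gamma+\mathbf Z$, where $\Gamma$ is the matrix of population regression coefficients. Under (B1), $\|\Gamma\|\le\kappa^2$. The matrix $\mathbf Z$ is independent of $(\mathbf X_S,\mathbf y)$ and satisfies (A1) with $a=1$ and $N=p-p^*$. A model containing $S$ has the same span whether its other columns are taken from $\mathbf X_{S^c}$ or from $\mathbf Z$.

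Condition on $(\mathbf X_S,\mathbf y)$ and take $\cT=\{S\}$. With a single set in $\cT$, Theorem \ref{thm1} is equivariant under replacing $\mathbf X_S$ by an orthonormal basis of its span and $\mathbf y$ by its residual on that span. After this replacement (A3) holds, and (B2) gives (A2). Thus Theorem \ref{thm1} describes the best models among those containing $S$. With probability at least $1-1/n$, they have no inactive variable in common, and each satisfies
\begin{equation}
\{R(M)/R(S)\}^{d/2}\le n/\omega_j(p^*). \label{bench}
\end{equation}
It remains to rule out the other models.

\begin{lemma}\label{lem4}
Under (B1)--(B3), with probability tending to one, no model of size $j\in[k,c_0n]$ that omits an active variable satisfies (\ref{bench}).
\end{lemma}

The constant in (B3) cannot be improved by any method. This follows from the Fano argument used by Wang, Wainwright and Ramchandran (2010). Let $p^*\ge1$ and fix a set $T$ of $p^*-1$ variables. For $i\notin T$, let $\tilde{\mathbf x}_i$ be the population residual of column $i$ on $\mathbf X_T$, and take $\mathbf y=\mathbf X_T\bm b+\beta_i\tilde{\mathbf x}_i+\bm\varepsilon$, with $\beta_i$ chosen so that $J(T)=(1-\delta)\log p$. Every other model with fewer than $p^*$ variables omits a member of $T$. So if the entries of $\bm b$ are large, (B3) holds with $1-\delta$ in place of $1+\delta$. When $i$ is uniform, the Gaussian entropy bound shows that its mutual information with $\mathbf y$ given $\mathbf X$ is at most $(1-\delta)\log p$. By Fano's inequality, every selection errs with probability at least $\delta-o(1)$ for some $i$. Together these arguments give the following theorem.

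\begin{thm}\label{thm2}
In model (\ref{lin}), assume (B1) and (B2).

(i) Under (B3), with probability tending to one, $M_i^*\cap M_j^*=S$ for all $k\le i<j\le c_0n$. In particular, $P(\hat M=S)\to1$.

(ii) If $p^*\ge1$, no selection method is uniformly consistent over the vectors $\bm\beta$ with $p^*$ active variables that satisfy (B3) with $1-\delta$ in place of $1+\delta$.
\end{thm}

Part (i) holds along every sequence of parameters satisfying the assumptions, so the convergence is uniform.

\subsection{Inference from the maximum likelihood set}

Keep (B1)--(B3), let $k=o(n)$, and fix $r\ge2$. Let $\hat{\bm\beta}_j^*$ be the $j$th sparse maximum likelihood estimate. For a non-random, non-zero $\bm\lambda\in\mathbb R^{p^*}$, put
\[
\theta=\bm\lambda^T\bm\beta_S,\qquad \hat\theta_j=\bm\lambda^T(\hat{\bm\beta}_j^*)_S,\qquad \mathrm{se}^2=\sigma^2\bm\lambda^T(\mathbf X_S^T\mathbf X_S)^{-1}\bm\lambda .
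\]
The least squares estimate in the true model has standard error $\mathrm{se}$, which is of exact order $\sigma\|\bm\lambda\|/\sqrt n$ in probability. Its standardized error $(\bm\lambda^T\bm b_S-\theta)/\mathrm{se}$ is standard normal.

By Lemma \ref{lem4}, we may again work with the best models containing $S$. In the notation of Section 3.2, $(\hat{\bm\beta}_j^*)_S=\bm b-\Gamma_F\bm u$. Apply Theorem \ref{thm1}(ii) conditionally on $(\mathbf X_S,\mathbf y)$ to the sizes $k,\dots,k+r-1$. Since $R(S)/(n\sigma^2)\to1$ in probability and $d/n\to1$, we have $\tau/\sigma\to1$ in probability. Hence the $r$ quantities $\bm\lambda^T(\bm b-\bm b_S)/\mathrm{se}$ converge to independent standard normal variables, which are independent of the standardized error above.

The term $\Gamma_F\bm u$ is negligible. At most $\kappa^4n^4$ entries of $\Gamma^T\bm\lambda$ exceed $\|\bm\lambda\|/n^2$ in absolute value. The set $F$ is asymptotically uniform, so it avoids them with probability tending to one. As $\|\bm u\|\le\sqrt\kappa\,\tau$, we get $\bm\lambda^T\Gamma_F\bm u=O_p(\sigma\|\bm\lambda\|n^{-3/2})$. This proves the first assertion below. The second follows because $-\xi_0$ is equally likely to have any rank among $-\xi_0,\xi_1,\dots,\xi_r$.

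\begin{thm}\label{thm3}
In model (\ref{lin}), assume (B1)--(B3), $p^*\ge1$ and $k=o(n)$. For fixed $r\ge2$,
\[
\big(\hat\theta_k-\theta,\dots,\hat\theta_{k+r-1}-\theta\big)/\mathrm{se}\ \stackrel{d}{\longrightarrow}\ (\xi_0+\xi_1,\dots,\xi_0+\xi_r),
\]
where $\xi_0,\dots,\xi_r$ are independent standard normal variables. Consequently,
\[
P\Big(\min_{k\le j<k+r}\hat\theta_j\le\theta\le\max_{k\le j<k+r}\hat\theta_j\Big)\to\frac{r-1}{r+1}.
\]
\end{thm}

Each estimate is therefore asymptotically normal, as Tsao (2024) anticipated for large correct models, but in this range its variance is twice that in the true model. The usual 95\% interval has limiting coverage of about 83\% even when $\mathrm{se}$ is known. The usual variance estimate is known to be too small after overfitting (Hong, Kuffner and Martin, 2018), and here it is $o_p(\sigma^2)$ by (\ref{small}). The range of 39 consecutive estimates, on the other hand, is an asymptotically exact 95\% interval.

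\subsection{Comparison with related methods}

Information criteria need a penalty, and Tsao's criterion needs a test level. The intersection criterion needs only a sufficiently large size. Every $k$ allowed by (B2) gives the same selection asymptotically, and the choice (\ref{kchoice}) depends only on $n$ and $p$. Sharp signal thresholds for best subset selection with known $p^*$ and independent variables appear in Roy, Tewari and Zhu (2022). The point of Theorem \ref{thm2} is that the threshold is reached by intersecting two models that are both far too large.

The link between best subsets and posterior \emph{modes} is classical (George and Foster, 2000). Theorem \ref{thm1} concerns posterior \emph{draws}. Sampling by optimizing a deliberately perturbed objective is the principle behind the methods of Papandreou and Yuille (2011) and Maddison, Tarlow and Minka (2014). Here the inactive variables supply the perturbation, and a single design supplies a nearly fresh one at every size.

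Several other ingredients have precedents. Treating scores as nearly independent is the idea of the random energy model of Derrida (1981). Second moment arguments restricted to typical solutions were used for sparse regression codes by Venkataramanan and Tatikonda (2017). Wu, Boos and Stefanski (2007) add noise variables to tune a selection method, Bach (2008) intersects selections over bootstrap samples, and Hartigan (1969) forms intervals from ordered subsample estimates. Theorems \ref{thm2} and \ref{thm3} use neither resampling nor artificial variables.

\section{Concluding remarks}

Theorem \ref{thm2} also determines how many variables the overfitted models use. If $2k\le c_0n$, then with probability tending to one the union of $M^*_k,\dots,M^*_{2k}$ has exactly $p^*+\sum_{j=k}^{2k}(j-p^*)\ge k^2$ members. Tsao's proposal for $p>n$ requires the union of the maximum likelihood set to have fewer than $n$ members. It is therefore unavailable once the set reaches these sizes and $k\ge\sqrt n$, even if $k=o(n)$. The intersection remains available.

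Our results describe exact maximizers of the likelihood, and we do not offer an efficient way to compute them. We have not optimized the constants, and the number of variables must be at least a large power of $n$. We make no claim about sizes below the lower bound in (A2). The proofs use least squares and the rotational invariance of Gaussian columns, so they do not cover generalized linear models.

\section{Appendix: proofs of lemmas}

We use five facts.

\smallskip
\noindent (F1) The $\Beta(d/2,m/2)$ density is $(d/2)h(d,m)x^{d/2-1}(1-x)^{m/2-1}$. For $m\ge2$, its distribution function is thus at most $h(d,m)x^{d/2}$. The same bound holds for $\Beta(d/2,m'/2)$ with $0\le m'\le m$, which is stochastically larger; for $m'=0$ we mean the constant 1. Also $h(d,2)=1$, and $1\le h(d,m+1)/h(d,m)\le n$ for $m\ge2$ and $d+m\le n$.

\smallskip
\noindent (F2) If $B\sim\Beta(f/2,l/2)$ and $0<\alpha<f/2$, then $\mathbb EB^{-\alpha}\le(1-2\alpha/f)^{-l}$. Indeed, $B$ is a product of $l$ independent $\Beta((f+i)/2,1/2)$ variables, $0\le i<l$, each stochastically larger than $\Beta(f/2,1)$.

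\smallskip
\noindent (F3) An $f\times l$ standard Gaussian matrix $G$ with $l\le f$ satisfies $P\{\smin(G)\le x\}\le\{ex\sqrt f/(f-l+1)\}^{f-l+1}$ (Chen and Dongarra, 2005). If $f\le n$, $f-l\ge n/2$ and $x\le1$, this is at most $x^{f-l}$ for large $n$. Gaussian concentration also gives $P(\|G\|>n/2)\le e^{-n^2/10}$ for $f\le n$ and large $n$.

\smallskip
\noindent (F4) Let $s$ be the smallest singular value of the projection of a matrix $A_2$ orthogonal to the span of a matrix $A_1$. Then
\[
\smin(A_1,A_2)\ge s/\{1+2\|A_2\|/\smin(A_1)\}.
\]
To see this, let $z=A_1x_1+A_2x_2$. Then $\|x_2\|\le\|z\|/s$ and $\smin(A_1)\|x_1\|\le\|z\|+\|A_2\|\|x_2\|\le2\|A_2\|\|z\|/s$.

\smallskip
\noindent (F5) Suppose a Gaussian design has covariance eigenvalues in $[n^{-a}/2,2n^a]$. Then each column is adjacent to at most $4n^{2a+2C_1}=n^{O(1)}$ columns, because each row of the covariance has norm at most $2n^a$. Take two sets of columns, at most $n$ in total, with no adjacency between them. Where all these columns have norm at most $n^{a+1}$, their joint density is $1+O(n^{-20})$ times the product of the two marginal densities. Indeed, their covariance differs from its block diagonal part by at most $n^{1-C_1}$ in norm. The inverses therefore differ by at most $4n^{2a+1-C_1}$, and the log determinants by at most $2n^{a+2-C_1}$. The log density ratio is then $O(n^{4a+4-C_1})$, and we take $C_1\ge4a+24$.

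\vspace{0.2in}

\noindent {\bf Proof of Lemma \ref{lem1}.} Write $\mathbf Z_F=G\Sigma_{FF}^{1/2}$ with $G$ standard Gaussian. Let $\tilde G$ be the projection of $G$ onto the orthogonal complement of the span of $\mathbf X_T$, which has dimension $d+m$. The span $V$ of $\tilde G$ is a uniformly distributed $m$-dimensional subspace of this complement. It determines $v$, and it gives the stated beta law.

Write $\tilde G=OA$, where $O$ is an orthonormal basis determined by $V$. By rotational invariance, the square matrix $A$ is independent of $V$, and its law is invariant under left and right orthogonal multiplication. Hence $AA^T$, like $A^TA$, is Wishart with $d+m$ degrees of freedom. Put $\bm\gamma=\Sigma_{FF}^{1/2}\bm u$, so that $\|\bm\gamma\|=\tau$. Then $\bm\gamma=A^{-1}O^T\mathbf y$ and $\|O^T\mathbf y\|^2=(1-v)R(T)$. A diagonal entry of the inverse Wishart matrix is the reciprocal of a $\chi^2_{d+1}$ variable. So, given $V$, we have $(1-v)R(T)/\tau^2\sim\chi^2_{d+1}$. Moreover, given $V$ and $\tau$, the direction of $\bm\gamma$ is uniform. Finally,
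\[
\bm b-\bm b_T=-(\mathbf X_T^T\mathbf X_T)^{-1}\mathbf X_T^TG\bm\gamma,
\]
and $\mathbf X_T^TG$ is independent of $\tilde G$. This gives the law of $\bm b$. \hfill $\Box$

\vspace{0.2in}

\noindent {\bf Proof of Lemma \ref{lem2}.} By (F5), the fraction of sets violating (R1) is $n^{O(1)}/N$. For the rest we condition on $v$ and keep the notation of the last proof.

For (R2), note that the singular values of $\tilde G$ and the matrix $G-\tilde G$ are independent of $v$. By (F3), $\|G\|\le n$ and $\smin(\tilde G)\ge1/2$ except with exponentially small probability. This gives the bound on $\|\mathbf Z_F\|$. With (A3) and (F4), it also gives $\smin(\mathbf X_T,\mathbf Z_F)\ge n^{-O(1)}$.

Now fix $T'\in\cT$ with $D=T'\setminus T$ non-empty, and let $H$ be the span of $(\mathbf X_T,\mathbf y)$. By (A3), the projection of $\mathbf X_D$ onto $H^\perp$ has $\smin\ge n^{-a}$. Rotations that fix $H$ pointwise preserve $v$. Hence, given $v$, the projection of $\mathbf Z_F$ onto $H^\perp$ spans a uniformly distributed $m$-dimensional subspace. Consider the sine of the smallest angle between the spans of these two projections. Its law is unchanged if we fix the second span and let the first be spanned by a standard Gaussian matrix $Y$ with $|D|$ columns in $H^\perp$. The sine is then at least $\smin(PY)/\|Y\|$, where $P$ is a fixed projection of rank $d-1$. Since $d-1-|D|\ge3n/4$, (F3) shows that the sine is at least $n^{-4a-1}$, except with probability $n^{-3an}+e^{-n^2/10}$. A union bound over $\cT$ is therefore available. On the resulting event, every such $\mathbf X_D$ has $\smin\ge n^{-5a-1}$ after projection orthogonal to $(\mathbf X_T,\mathbf Z_F)$. Now (F4) gives (R2) for large $C_1$.

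For (R3), (A3) gives $R(T)\ge n^{-2a}$. By Lemma \ref{lem1} and (\ref{small}), $\tau\ge n^{-a-1}$ except with exponentially small probability. Given $\tau$, each entry of $\bm b$ is normal with variance at least $\tau^2$. Each entry of $\bm u$ is $\tau$ times the inner product of a uniform unit vector with a fixed vector of length at least $n^{-a/2}$. All these entries thus have densities bounded by $n^{O(1)}$, and (R3) follows for large $C_1$.

For (R4), let $1\le l=|I|\le m/2$. Given $V$, the projected columns in $I$ span a uniform $l$-dimensional subspace of $V$. Hence
\[
R(T\cup I)=R(M)+\{R(T)-R(M)\}B\ge R(T)B,\qquad B\sim\Beta\big((m-l)/2,\,l/2\big).
\]
By (F2), $P\{B^{-(m-l)/4}\ge n^{25l}\}\le2^ln^{-25l}$. Outside this event, $1/B\le n^{200l/m}$. Summing over the at most $n^l$ sets of each size $l$ completes the proof. \hfill $\Box$

\vspace{0.2in}

\noindent {\bf Proof of Lemma \ref{lem3}.} Part (ii) follows from (F5) and (R2). For (i), write $M=T\cup F$ and $M'=T'\cup F'$, and use primes for quantities belonging to $M'$. By symmetry, it suffices to sum over pairs with $m>m'$, or with $m=m'$ and $|T|\ge|T'|$. For such a pair, $M$ has a column that is not in $M'$. We may assume that both models satisfy (R1).

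Let $I$ be the set of columns in $F'$ adjacent to a column in $F$, and put $l=|I|\ge1$. Only $n^{O(1)}$ columns are adjacent to $F$. So the fraction of sets $F'$ of size $m'$ containing at least $l$ of them is at most
\begin{equation}
(n^{O(1)}/N)^l. \label{frac}
\end{equation}
Also, $\sum_MP(M\mbox{ is low})\le n^2$ by (\ref{dens}).

Case I: $l\le m'/2$. There is no adjacency between $F\cup I$ and $F'\setminus I$. By (F5) and (R2), we may treat these two sets as independent at the cost of a factor 2. Given the columns in $F\cup I$, the ratio $R(M')/R(T'\cup I)$ is then $\Beta(d'/2,(m'-l)/2)$. When $I$ satisfies the inequality in (R4) for $M'$, (F1) bounds the conditional probability that $M'$ is low by
\[
\frac{n\,h(d',m')}{W_{j'}R(T'\cup I)^{d'/2}}=nQ_{j'}(M')\Big\{\frac{R(T')}{R(T'\cup I)}\Big\}^{d'/2}\le nQ_{j'}(M')\,n^{100ln/m'}.
\]
By (A2) and $m'\ge k/2$, the last factor is at most $N^{200l/C_0}$. Under $Q_{j'}$ the set $F'$ is uniform given $T'$. Summing over $M'$ by (\ref{frac}), and then over $j'$ and $M$, bounds the contribution of this case by
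\[
2n^4\sum_{l\ge1}\big(n^{O(1)}N^{-1+200/C_0}\big)^l=O(n^{-20}),
\]
because $N\ge n^{8C_0}$ and $C_0$ is large.

Case II: $l>m'/2$. Suppose both models are good. By (\ref{small}) and $m\ge m'$, their fitted vectors differ by at most $2N^{-0.9m'/n}$. The difference is a linear combination of the columns in $M\cup M'$. By (R3), a column in $M\setminus M'$ has a coefficient of absolute value at least $n^{-C_1}$ in this combination. So the matrix of all columns in $M\cup M'$ has
\begin{equation}
\smin\le2n^{C_1}N^{-0.9m'/n}. \label{sing}
\end{equation}
Let $L=F'\setminus F$, which is all of $F'$ in the twin case. If $L$ is empty, (\ref{sing}) contradicts (R2) for large $C_0$. Otherwise, let $P$ be the projection orthogonal to $(\mathbf X_{T\cup T'},\mathbf Z_F)$. Condition (R2) for the two models, together with (F4) and (\ref{sing}), gives $\smin(P\mathbf Z'_L)\le n^{O(1)}N^{-0.9m'/n}$.

Given $\mathbf Z_F$, the mean of $\mathbf Z'_L$ lies in the span of $\mathbf Z_F$ and is removed by $P$. Hence $P\mathbf Z'_L=PG\Psi^{1/2}$, where $G$ is standard Gaussian and the conditional covariance $\Psi$ has eigenvalues at least $n^{-a}/2$. Since $N^{0.1m'/n}\ge n^{C_0/20}$, for large $C_0$ we must have $\smin(PG)\le N^{-0.8m'/n}$. The rank of $P$ exceeds $|L|$ by $n-|M\cup M'|\ge3n/4$. By (F3), this event has conditional probability at most $N^{-0.6m'}$.

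For a given $M$, (A3) and (\ref{frac}) bound the number of these models $M'$ with $|F'|=m'$ by $n^{an}(n^{O(1)}N)^{m'/2}$. This is at most $N^{0.55m'}$ for large $C_0$, because $n^{an}\le N^{2am'/C_0}$. The contribution of this case is therefore at most $n^2\sum_{m'\ge k/2}N^{-0.05m'}=O(n^{-20})$. \hfill $\Box$

\vspace{0.2in}

\noindent {\bf Proof of Lemma \ref{lem4}.} Define adjacency for the columns of $\mathbf X$ with $a=1$. With probability tending to one, all columns have norm at most $n^2$. Put $\eta=\delta/(24\kappa^2)$ and take $c_0\le\eta/20$. By (B2), $p\ge n^{1/c_0}$. Thus, by decreasing $c_0$, we can make any given positive power of $p$ dominate $n^{O(1)}$.

Split a model $M\not\supset S$ as $T\cup K\cup F$. Here $T=M\cap S$, and $K$ consists of the variables in $M\setminus S$ joined to $S$ by a path of adjacencies within $S\cup M$. No variable in $F$ is adjacent to $S\cup K$. Put $g=|S\setminus T|\ge1$ and $l=|K|$. The members of $K$ can be listed so that each is adjacent to $S$ or to an earlier member. So there are $n^{O(l)}$ possible sets $K$ of size $l$, and $n^{O(g+l)}$ possible pairs $(T,K)$.

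We claim that, with probability tending to one, all these pairs satisfy
\begin{equation}
\frac n2\log\frac{R(T\cup K)}{R(S)}\ge\{g-l+2\eta(g+l)\}\log p. \label{claim}
\end{equation}
First, $R(S\cup K)/R(S)\sim\Beta((n-p^*-l)/2,l/2)$. By (F2) with $\alpha=n/4$, the inequality
\begin{equation}
\frac n2\log\frac{R(S)}{R(S\cup K)}\le\eta l\log p \label{over}
\end{equation}
fails for a given non-empty $K$ with probability at most $3^lp^{-\eta l/2}$. So it holds for all $K$ with probability tending to one. Since $R(T\cup K)\ge R(S\cup K)$, this proves (\ref{claim}) when $l\ge2g$.

Now let $l<2g$, and write $\Delta$ and $J$ for $\Delta(T\cup K)$ and $J(T\cup K)$. By (B1), $\Delta\ge\|\bm\beta_{S\setminus T}\|^2/(\kappa\sigma^2)\ge\Delta(T)/\kappa^2$, and concavity gives $J\ge J(T)/\kappa^2$. Applying (B3) to $T$, and to $T\cup K$ when $l<g$, we obtain
\begin{equation}
J\ge\max\{(1+\delta)(g-l),\ (g+l)/(3\kappa^2)\}\log p. \label{Jlow}
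\end{equation}
The population residual of $\mathbf X\bm\beta$ on $\mathbf X_{T\cup K}$ lies in the span of $\mathbf X_{S\cup K}$. It is independent of $(\mathbf X_{T\cup K},\bm\varepsilon)$ and has independent $N(0,\sigma^2\Delta)$ entries. Adding this single vector to the model $T\cup K$ shows that
\[
\frac{R(T\cup K)}{R(S\cup K)}\ge1+Y,\qquad Y=\frac{(\sqrt\Delta\,\chi_f+\xi)^2}{\chi^2_{f-1}},
\]
where $f=n-|T\cup K|\ge(1-c_0)n$ and $\xi$ is standard normal. For some $c>0$ depending only on $\eta$,
\begin{equation}
P\{1+Y\le(1+\Delta)^{1-\eta}\}\le3e^{-cJ}. \label{tail}
\end{equation}
To check this, fix a large $\Delta_0=\Delta_0(\eta)$. If $\Delta\le\Delta_0$, we use that the event implies $Y\le(1-\eta)\Delta$. This requires
\[
\chi_f\le(1-\eta/8)\sqrt n,\quad\mbox{or}\quad\chi_{f-1}\ge(1+\eta/8)\sqrt n,\quad\mbox{or}\quad|\xi|\ge(\eta/8)\sqrt{n\Delta},
\]
each of which has probability at most $e^{-cn\Delta}$. If $\Delta>\Delta_0$, we use that the event implies $Y\le\Delta^{1-\eta}$. This requires
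\[
\chi_f^2\le4n\Delta^{-\eta/2},\quad\mbox{or}\quad\chi^2_{f-1}\ge n\Delta^{\eta/2},\quad\mbox{or}\quad\xi^2\ge n\Delta^{1-\eta/2},
\]
each of which has probability at most $\Delta^{-cn}$. This proves (\ref{tail}).

By (\ref{Jlow}), the sum of the bounds (\ref{tail}) over all pairs with $l<2g$ tends to zero. Outside these events, and on (\ref{over}), the left side of (\ref{claim}) is at least
\[
(1-\eta)J-\eta l\log p\ \ge\ \frac J{1+\delta}+\Big(\frac\delta2-\eta\Big)J-\eta l\log p .
\]
Use the first bound in (\ref{Jlow}) for the first term and the second bound for the second term. Since $(\delta/2-\eta)/(3\kappa^2)\ge3\eta$, this proves (\ref{claim}). As $1-c_0\le d/n\le1$, it follows that for all sizes $j\le c_0n$,
\begin{equation}
\{R(S)/R(T\cup K)\}^{d/2}\le p^{-(g-l)-\eta(g+l)}. \label{gap}
\end{equation}

It remains to bound the expected number of models $M\not\supset S$ for which (\ref{bench}), (\ref{gap}) and the bound on column norms all hold. By (F5), we may treat $\mathbf X_F$ as independent of $(\mathbf X_{S\cup K},\bm\varepsilon)$ at the cost of a factor 2. Put $m=j-p^*$, so that $|F|=m+g-l$. Given $(\mathbf X_{S\cup K},\bm\varepsilon)$, the ratio $R(M)/R(T\cup K)$ is then $\Beta(d/2,|F|/2)$. By (F1), the expected number of models of size $j$ with a given pair $(T,K)$ is at most
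\[
2n\,\frac{\binom N{m+g-l}\,h(d,m+g)}{\binom Nm\,h(d,m)}\;p^{-(g-l)-\eta(g+l)}\le2n\,(np^{-\eta})^{g+l}.
\]
Here we used that the ratio of binomial coefficients is at most $p^{g-l}n^l$ and the ratio of values of $h$ is at most $n^g$. The sum over $(T,K)$ and $j$ is at most $2n^2\sum_{g\ge1,\,l\ge0}(n^{O(1)}p^{-\eta})^{g+l}$, which tends to zero for small $c_0$. \hfill $\Box$

\vspace{0.3in}

\noindent {\bf \large References}

{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. {\em Second International Symposium on Information Theory}, 267--281.
\item Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. {\em Ann. Probab.} 17, 9--25.
\item Bach, F. (2008). Bolasso: model consistent Lasso estimation through the bootstrap. {\em Proc. 25th International Conference on Machine Learning}.
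\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. {\em Biometrika} 95, 759--771.
\item Chen, Z. and Dongarra, J. (2005). Condition numbers of Gaussian random matrices. {\em SIAM J. Matrix Anal. Appl.} 27, 603--620.
\item Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. {\em Phys. Rev. B} 24, 2613--2626.
\item Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. {\em Ann. Statist.} 46, 989--1017.
\item Foster, D. and George, E. (1994). The risk inflation criterion for multiple regression. {\em Ann. Statist.} 22, 1947--1975.
\item Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.
\item George, E. and Foster, D. (2000). Calibration and empirical Bayes variable selection. {\em Biometrika} 87, 731--747.
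\item Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.
\item Hartigan, J. (1969). Using subsample values as typical values. {\em J. Amer. Statist. Assoc.} 64, 1303--1317.
\item Hong, L., Kuffner, T. and Martin, R. (2018). On overfitting and post-selection uncertainty assessments. {\em Biometrika} 105, 221--224.
\item Jeong, H. and Kim, Y.-H. (2009). Sparse linear representation. arXiv:0905.1990.
\item Maddison, C., Tarlow, D. and Minka, T. (2014). A* sampling. {\em Advances in Neural Information Processing Systems} 27.
\item Nakanishi-Ohno, Y., Obuchi, T., Okada, M. and Kabashima, Y. (2016). Sparse approximation based on a random overcomplete basis. {\em J. Stat. Mech.}, 063302.
\item Papandreou, G. and Yuille, A. (2011). Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. {\em Proc. International Conference on Computer Vision}.
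\item Roy, S., Tewari, A. and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.
\item Schwarz, G. (1978). Estimating the dimension of a model. {\em Ann. Statist.} 6, 461--464.
\item Tsao, M. (2024). Sparse maximum likelihood estimation for regression models. arXiv:2403.09081.
\item Venkataramanan, R. and Tatikonda, S. (2017). The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. {\em IEEE Trans. Inform. Theory} 63; arXiv:1401.5272.
\item Wainwright, M. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. {\em IEEE Trans. Inform. Theory} 55, 5728--5741.
\item Wang, W., Wainwright, M. and Ramchandran, K. (2010). Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. {\em IEEE Trans. Inform. Theory} 56, 2967--2979.
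\item Wu, Y., Boos, D. and Stefanski, L. (2007). Controlling variable selection by the addition of pseudovariables. {\em J. Amer. Statist. Assoc.} 102, 235--243.
\item Xiong, S. (2012). Better subset regression. arXiv:1212.0634.
\item Zhu, Z. and Wu, S. (2021). On sure early selection of the best subset. arXiv:2107.06939.
\end{list}
}

\end{document}
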